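# On the Optimal Kernel and the Minimax Error for Densities with Exponentially Decreasing Characteristic Functions

Claude

*Autonomous unpublished manuscript*

A density $p\in L_2(R^s)$ is to be estimated from $n$ independent observations. Its characteristic function is bounded by $Ae^{-\psi}$, pointwise or in an integral sense, where $\psi$ is a power $\alpha\ge1$ of a norm. For two integral forms of the bound, the minimax mean integral square error over all estimators is shown to equal an explicit quantity minus $n^{-1-\gamma}(\ln n)^{O(1)}$, where $\gamma=\min\{1/3,\,2/(s+4)\}$. For the pointwise bound with $\alpha=1$ and $A>1$, the correction has the exact order $n^{-1}\ln^{s-1}n$.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent vectors with density $p\in L_2(R^s)$ and characteristic function $f=\hat p$. Here $\hat g(t)=\int e^{i(t,x)}g(x)\,dx$, and $\|\cdot\|$ will be the norm of $L_2$. The kernel estimator $n^{-1}\sum K(x-X_j)$ has the mean integral square error

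$$I_n=\|p-K*p\|^2+\frac{\|K\|^2-\|K*p\|^2}{n}. \tag{1}$$

Its minimum over $K\in L_2$ is (see [1], [2])

$$I_n^*=\frac{n}{(n-1)(2\pi)^s}\int\frac{|f|^2\,dt}{1+(n-1)|f|^2}-\frac{\|p\|^2}{n-1}. \tag{2}$$

Mirzachmedov and Chashimov [1], extending Watson and Leadbetter [2], obtained $I_n^*\sim\ln^2n/(8\pi^2p_1p_2n)$ for $s=2$. They assumed $|f(t)|\le Ae^{-p_1|t_1|-p_2|t_2|}$ and a condition bounding $|f|$ from below.

We consider every dimension and admit all estimators $\tilde p$. For a class $\mathcal C$ of densities put

$$R_n(\mathcal C)=\inf_{\tilde p}\,\sup_{p\in\mathcal C}E\|\tilde p-p\|^2 .$$

Efficient estimation of analytic densities was developed by Golubev and Levit [3] and Schipper [4]. For $s=1$ and ellipsoids with exponential weights, the leading term of $R_n$ is known, and Efromovich [5, Theorem 5.2] attains it adaptively. These results give $R_n$ up to a factor $1+o(1)$. For Gaussian sequences, Allard [6] bounds the error term in Pinsker's theorem [7].

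The main result below, Theorem 2, concerns these ellipsoids and an integral form of the condition of [1]. It gives all logarithmic terms of $nR_n$, the constant term, and the sign and exact power of $n$ of the remainder. I know of no earlier result of this precision for such classes, even for $s=1$. The power of $\ln n$ in the remainder is not determined, and the estimators use the parameters of the class.

Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$ and $p$. We write $X\preceq Y$ if $X\le Y\ln^Cn$.

## 2. ASYMPTOTIC BEHAVIOUR OF $I_n^*$

Let $\psi$ be the $\alpha$-th power of a norm on $R^s$, $\alpha\ge1$. Let $\varkappa$ be the volume of $\{\psi\le1\}$, and put $a=Ae^{-\psi}$ with $A\ge1$. Consider the conditions

(a) $|f(t)|\le a(t)$ for all $t$;

(b) $T^{-\alpha}\ln|f(Tt)|\to-\psi(t)$ in measure on bounded sets as $T\to\infty$.

Let $Z$ have the logistic law $P(Z>z)=(1+e^z)^{-1}$. Then $na^2/(1+na^2)=P(2\psi<\ln(A^2n)+Z)$, so

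$$W_n:=\frac1{(2\pi)^s}\int\frac{a^2\,dt}{1+na^2}=\frac{\varkappa}{(2\pi)^sn}\,E\Big(\frac{\ln(A^2n)+Z}{2}\Big)_+^{s/\alpha}. \tag{3}$$

If $s/\alpha$ is an integer, $nW_n$ is thus a polynomial in $\ln n$ up to $O(1/n)$. If $|f|=a$, then (2) gives

$$I_n^*=W_n-\|p\|^2/n+O(n^{-2}\ln^{s/\alpha}n). \tag{4}$$

We begin with an elementary general form of Theorem 1 of [1]. In that theorem $s=2$, $\alpha=1$ and $\varkappa=2/(p_1p_2)$.

**Theorem 1.** *Let (a) hold. Then (b) is necessary and sufficient for*

$$\lim_{n\to\infty}\frac{nI_n^*}{\ln^{s/\alpha}n}=\frac{\varkappa}{(2\pi)^s2^{s/\alpha}}.$$

**Proof.** Put $2T^\alpha=\ln(n-1)$ and $y_T(u)=-T^{-\alpha}\ln|f(Tu)|$. The integral in (2) equals

$$\frac{T^s}{n-1}\int\frac{du}{1+\exp[2T^\alpha(y_T(u)-1)]}.$$

By (a), the integral over $\{\psi>1\}$ tends to zero. The asserted limit therefore holds exactly when the integrand tends to 1 in measure on $\{\psi\le1\}$. Condition (b) implies this.

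Conversely, this convergence gives $\operatorname{vol}\{\psi\le r,\ |f|<e^{-r}\}=o(r^{s/\alpha})$ along $r=\frac12\ln(n-1)$. The gaps of this sequence tend to zero, so the same holds for all $r\to\infty$. Take $r=j\varepsilon T^\alpha$ for finitely many integers $j$. On any bounded set we get $y_T\le\psi+\varepsilon$ outside a set of measure $o(1)$. Together with (a) this is (b). Theorem 1 is proved.

## 3. ASYMPTOTIC BEHAVIOUR OF $R_n$ UNDER INTEGRAL CONDITIONS

Let $\mathcal A$ be the class of densities satisfying (a). Let $\mathcal B\supset\mathcal A$ be the class of densities with

$$\int\frac{|f|^2\,dt}{(1+ma^2)^2}\le\int\frac{a^2\,dt}{(1+ma^2)^2},\qquad m=1,2,\dots$$

This says that the kernels with transforms $ma^2/(1+ma^2)$ have no more bias than (a) allows. Up to constant factors, these are the optimal kernels for $|f|=a$.

For $Q>0$, let $\mathcal E$ be the class of densities with $\int e^{2\psi}|f|^2dt\le Q$. Define $T_n$ and Pinsker's bound $V_n$ by

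$$\int e^{2\psi}(e^{T_n-\psi}-1)_+\,dt=nQ,\qquad V_n=\frac1{(2\pi)^sn}\int(1-e^{\psi-T_n})_+\,dt .$$

**Theorem 2.** *Let $\gamma=\min\{1/3,\,2/(s+4)\}$. There is $C$ such that, for all large $n$, both differences*

$$W_n-R_n(\mathcal B)\qquad\text{and}\qquad V_n-R_n(\mathcal E)$$

*lie between $n^{-1-\gamma}\ln^{-C}n$ and $n^{-1-\gamma}\ln^{C}n$.*

Put $L=n^{1/3}$ if $s=1$ and $L=n^{1/(s+4)}$ if $s\ge2$. With $M=L^s$ and $\delta=n^{-\gamma}$ we have

$$\delta=\sqrt{M/n}=\max(L^{-2},M^{-1}). \tag{5}$$

The proof rests on two lemmas. The first uses two corrections of a kernel estimator. One rotates the bias without changing its norm, and lowers the variance where $p$ varies. The other is a shrinkage in the spirit of Hodges and Lehmann [8], and gains where $p$ is low and flat.

**Lemma 1.** *Let the kernels $K=K_n$ have even transforms $k$ with*

$$0\le k\le1,\qquad\int(1+|t|)k\,dt\preceq1,\qquad\sup_{|t|\le1}(1-k)\preceq n^{-1/2}.$$

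*Then there are estimators $\tilde p$ such that, for every density $p\in L_2$,*

$$E\|\tilde p-p\|^2\le\|p-K*p\|^2+\frac{\|K\|^2-\delta\ln^{-C}n}{n}.$$

**Proof.** We have $K(0)\ge c$ and $|\nabla K|\preceq1$. Hence there is $\ell=\ln^{-C}n$ such that $K\ge c$ on $[-2\ell,2\ell]^s$. Fix a Schwartz function $G_0\ge0$ with $G_0(0)=2$ and with transform supported in the unit ball. Then $G_0\ge1$ on the same cube. Write $K_y=K(\cdot-y)$.

Divide $R^s$ into lattice cubes of side $\ell$, called cells. A *domino* $e$ is the union of a cell $e^-$ and its neighbour $e^+$ in a positive coordinate direction. The dominoes split into $2s$ tilings of $R^s$. Put

$$H_e=1_{e^+}-1_{e^-},\qquad \Omega_e(y)=1_e(y)+\int_eK_y^2\,dx,\qquad d_e=\int pH_e,\qquad\mu_e=\int p\,\Omega_e .$$

Then $\sum_e\Omega_e=\sum_e\mu_e=\Sigma:=2s(1+\|K\|^2)\preceq1$.

Let $\beta$ be a negative power of $\ln n$ and let $\eta>0$. Both are chosen at the end. Below, $\Lambda$ is a sufficiently large power of $\ln n$ which does not depend on these choices. Put

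$$M_0=\beta M,\qquad m=\lceil\beta^{3/2}n\delta\rceil,\qquad N=n-2m,$$
$$\tau_e=(\mu_e+1/M_0)^{-1},\qquad D=\sum_e\tau_ed_e^2 .$$

Split the sample into parts of sizes $m,m,N$. Let $d_e'$ be the mean of $H_e$ over the first part and $\mu_e'$ the mean of $\Omega_e$ over the second. Put $\tau_e'=(\mu_e'+1/M_0)^{-1}$. Since $m\ge\Sigma M_0$, Chernoff's bound gives $P(\mu'_e<\mu_e/2)\le e^{-M_0\mu_e/8}$. With Jensen's inequality this yields

$$\tau_e^j\le E(\tau_e')^j\le C\tau_e^j,\qquad j=\tfrac12,1,2. \tag{6}$$

We shall bound the convex functional

$$\mathcal J(\tilde p)=N\big(E\|\tilde p-p\|^2-\|p-K*p\|^2\big)-\|K\|^2 .$$

*Step 1: rotation.* Fix one tiling, and let sums run over its dominoes. Put $\theta_e=\beta\tau_e'd_e'$; only finitely many are nonzero. Let $\Theta$ be the antisymmetric Hilbert–Schmidt operator with kernel

$$\Theta(x,y)=\sum_e\theta_e1_e(x)1_e(y)\frac{H_e(y)-H_e(x)}{2\ell^sK(x-y)}.$$

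Write $(e^z-1)/z=\varphi_1(z)=1+z\varphi_2(z)$. On the imaginary axis $|\varphi_1|\le1$ and $|\varphi_2|\le\frac12$. Define

$$u_y=\Theta(\cdot,y)-\Theta K_y,\qquad\Gamma_y=K_y-\varphi_1(\Theta)u_y,$$

and estimate $p$ by the mean of $\Gamma_{X_j}$ over the third part.

Condition on the first two parts. As $\int u_yp(y)\,dy=\Theta(p-K*p)$, the bias is $-e^\Theta(p-K*p)$. Its norm is $\|p-K*p\|$, because $e^\Theta$ is orthogonal. Next, $\langle K_y,\Theta K_y\rangle=0$ and $\langle K_y,\Theta(\cdot,y)\rangle=\sum\theta_eH_e(y)$. Hence

$$\|\Gamma_y\|^2\le\|K\|^2-2\sum\theta_eH_e(y)+\|\Theta K_y\|\,\|u_y\|+\|u_y\|^2 .$$

Since $|\Theta|\preceq|\theta_e|$ on $e\times e$, the last two terms are $\preceq\sum\theta_e^2\Omega_e(y)$. Integrate against $p$ and take expectations. By (6),

$$E\theta_ed_e\ge\beta\tau_ed_e^2,$$
$$E\theta_e^2\mu_e\le C\beta^2\tau_e^2\mu_e(d_e^2+\mu_e/m)\le C\beta^2(\tau_ed_e^2+M_0\mu_e/m).$$

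The average $\tilde p_1$ of the estimators for the $2s$ tilings therefore satisfies, if $\beta\le1/\Lambda$,

$$\mathcal J(\tilde p_1)\le-\frac{\beta D}{2s}+\Lambda\beta^2\frac{M_0}m. \tag{7}$$

*Step 2: shrinkage.* Let $\sum'$ run over the dominoes in the first coordinate direction. Their centres $z_e$ form a translate of $\ell\mathbb Z^s$. Put $G(x)=x_1G_0(x)$ and $\hat g=\hat G/k$. Let $G_e,g_e$ be the translates of $G,g$ by $z_e$. Parseval's identity for Fourier series gives

$$\Big\|\sum\nolimits'c_eg_e\Big\|^2\le C\ell^{-s}\sum\nolimits'c_e^2. \tag{8}$$

Also

$$\int pH_eG_e\ge\rho_e:=\int_e|x_1-z_{e,1}|\,p(x)\,dx,\qquad\sum\nolimits'\rho_e=\ell .$$

Let $\bar p$ and $\bar d_e$ be the means of $K_{X_j}$ and $H_e(X_j)$ over the third part. Put

$$\eta_e=\eta\sqrt{\tau_e'},\qquad\tilde p_2=\bar p-\sum\nolimits'\eta_e\bar d_eg_e,\qquad Y=\sum\nolimits'\eta_ed_eg_e .$$

Given the first two parts, the risk of $\tilde p_2$ minus that of $\bar p$ equals

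$$-\frac2N\sum\nolimits'\eta_e\int pH_eG_e+2\Big\langle p-K*p+\frac{K*p}N,\,Y\Big\rangle+E\Big\|\sum\nolimits'\eta_e\bar d_eg_e\Big\|^2 .$$

The transform of $Y$ is supported in the unit ball. So the middle term is $\preceq n^{-1/2}\|K*p\|\,\|Y\|$, and hence at most $\|K*p\|^2/(2N)+\|Y\|^2\ln^Cn$. By (8), both $\|Y\|^2$ and the last term are $\preceq\sum'\eta_e^2(d_e^2+\mu_e/N)$. Now (1) and (6) give

$$\mathcal J(\tilde p_2)\le-\tfrac12\|K*p\|^2-2\eta\sum\nolimits'\rho_e\sqrt{\tau_e}+\Lambda\eta^2(nD+M_0). \tag{9}$$

*Step 3: an alternative.* We claim that every density satisfies

$$\sum\nolimits'\rho_e\sqrt{\tau_e}\ge\sqrt{M_0}/\Lambda\qquad\text{or}\qquad D+\|K*p\|^2\ge\delta/\Lambda. \tag{10}$$

Let $P_z$ be the probability of the cell $z$, and put $b_z=(P_z-1/M_0)_+$.

Suppose $\sum b_z\le\frac14$. The dominoes with $\mu_e>8\Sigma/M_0$ cover at most $M_0/4$ cells, and these have total probability at most $\frac12$. The other dominoes thus contribute at least $\ell/2$ to $\sum'\rho_e$, and they have $\tau_e\ge M_0/(1+8\Sigma)$. This gives the first inequality.

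Suppose $\sum b_z>\frac14$. The support of $b$ has at most $M_0$ cells, and at most $2sM_0$ dominoes meet it. Let $\sum''$ run over these dominoes. Hölder's inequality and the discrete Gagliardo–Nirenberg inequality $\|b\|_{s/(s-1)}\le\sum_e|b_{e^+}-b_{e^-}|$ give

$$\frac1{4L}\le M_0^{-1/s}\sum b_z\le\sum\nolimits''|d_e|\le\sqrt{D(\Sigma+2s)} .$$

So $D\succeq L^{-2}$. Moreover $G_0*p\ge P_z$ on the cell $z$, whence

$$\|K*p\|^2\ge c\|G_0*p\|^2\ge c\,\ell^s\sum b_z^2\succeq M^{-1}.$$

By (5), the second inequality in (10) follows.

*Step 4: choice of parameters.* Take $\beta=\Lambda^{-8}$, $\eta^2=\beta/(4s\Lambda n)$ and $\tilde p=(\tilde p_1+\tilde p_2)/2$. From (5), (7), (9) and (10),

$$\mathcal J(\tilde p)\le-c\beta\delta\Lambda^{-3/2}+C\beta\delta\Lambda^{-3}.$$

Replacing $\|K\|^2/N$ by $\|K\|^2/n$ costs at most $C\Lambda m/n^2\le C\beta\delta\Lambda^{-3}/n$. Lemma 1 is proved.

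The second lemma uses a Gaussian prior, as in [7], around a widely spread density (compare [4], [9]), and the van Trees argument [10]. To reach the accuracy $\delta$, we correct the prior so that the fluctuations of the constraints cancel to first order.

**Lemma 2.** *Let $\mathcal F$ be a fixed nonempty countable family of positive nondecreasing functions on $[0,\infty)$. Suppose that, with a common constant $C$, each $F\in\mathcal F$ has $F(0)\le C$ and, for each $r\ge0$, a holomorphic extension to $|z-r|<1$ bounded by $CF(r)$. Let $\mathcal C$ be the class of densities with $\int F(\psi)|f|^2dt\le1$ for all $F\in\mathcal F$. Let*

$$S^0(r)=c_n(e^{b(T-r)}-1)_+,\qquad b\in\{1,2\},\quad1\le T\le\ln n,\quad n^{-3}\le c_n\le n^{-1},$$

*and assume $\int F(\psi)S^0(\psi)\,dt\le1$ for all $F\in\mathcal F$. Then*

$$R_n(\mathcal C)\ge\frac1{(2\pi)^s}\int\frac{S^0(\psi)\,dt}{1+nS^0(\psi)}-\frac{\delta\ln^Cn}n .$$

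**Proof.** Write $X=O_*(y)$ if $(E|X|^q)^{1/q}\le(q\ln n)^Cy$ for all $q\ge1$. Such bounds can be multiplied, and $\preceq1$ of them can be added. By Gaussian hypercontractivity, a Gaussian polynomial $X$ of degree at most two with $EX^2\preceq y^2$ is $O_*(y)$.

*Step 1: shells.* Put $S=\min(S^0,\delta/M)$ and $\sigma^2(t)=S(\psi(t))1_{\{|t|>3/L\}}$. Let $K$ have the transform $k=n\sigma^2/(1+n\sigma^2)$. Since $n\delta/M=1/\delta$, replacing $S^0(\psi)$ by $\sigma^2$ changes the integral in the lemma by $\preceq\delta/n$. It is enough to prove

$$nR_n(\mathcal C)\ge K(0)-\delta\ln^Cn. \tag{11}$$

Divide $[0,T]$ into $\lceil T\rceil$ equal intervals, and call their preimages under $\psi$ shells. For a given shell let $\bar S$ be the maximum of $S$ on its interval. The form of $S^0$ shows that $\bar S\ge c_n/2$ and that $S(r)\ge c\bar S\min(1,T-r)$ on the interval. Within distance $2/L$ of the shell,

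$$S(\psi)\le C\bar S,\qquad F(\psi)\preceq1/\bar S. \tag{12}$$

The second bound follows from $\int F(\psi)S(\psi)\le1$ and $F(r+2)\le CF(r)$.

On each shell take an orthonormal basis, for the measure $S(\psi)\,dt/\bar S$, of the real polynomials in $\psi$ of degree at most $d=\lceil\log_2n\rceil$. Extend these functions by zero and list them all as $\phi_j$. Let $S_j$ be the value of $\bar S$ for the shell of $\phi_j$. There are $\preceq1$ indices.

Markov's inequality states that $\max|P'|\le2d^2|I|^{-1}\max|P|$ for a polynomial of degree at most $d$ on an interval $I$. So $|P|$ exceeds half its maximum on a subinterval of length $c/d^2$. On the middle half of that subinterval, the image of our measure has density $\succeq1$. This gives the first of the bounds

$$|\phi_j|\preceq1,\qquad\int|\phi_j(t+u)-\phi_j(t)|\,dt\preceq|u|\quad(|u|\le1). \tag{13}$$

The second follows from Markov's inequality again, since a layer of width $|u|$ along the boundary of a shell has volume $\preceq|u|$.

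Expand $F$ at the midpoint of each interval up to degree $d$. By (12) and Cauchy's estimates, on each shell

$$\Big|F(\psi)-\sum_jc_j(F)\frac{\phi_j}{S_j}\Big|\preceq\frac1{n\bar S},\qquad|c_j(F)|\preceq1, \tag{14}$$

uniformly in $F$.

*Step 2: the corrected field.* Fix a real function $v_0$ with $\|v_0\|=1$, with $|v_0(x)|\le Ce^{-\sqrt{|x|}}$, and with transform supported in the unit ball. A multiple of $\prod_{i\le s}\prod_{j\ge1}\sin(cj^{-3/2}x_i)/(cj^{-3/2}x_i)$ will do. Put $v(x)=M^{-1/2}v_0(x/L)$. Then $\varrho=(2\pi)^{-s}|\hat v|^2$ is an even probability density on $\{|t|\le1/L\}$.

Let $h$ be the real centred stationary Gaussian field whose covariance function has the transform $\sigma^2$. Let $h_j$ be obtained from $h$ by the Fourier multiplier $\phi_j$. Define

$$q_j(g,g')=S_j^{-1}\int\phi_j\,\widehat{vg}\;\overline{\widehat{vg'}}\,dt,$$
$$\zeta_j=\tfrac12\big(q_j(h,h)-Eq_j(h,h)\big),\qquad H=h-\sum_j\zeta_jh_j .$$

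The forms $q_j$ are real and symmetric on real functions.

Let $g,g'$ be among $h$ and the $h_l$. On the shell of $\phi_j$ we have $E|\widehat{vg}|^2\preceq\sigma^2*\varrho\preceq S_j$. The values of these transforms at $t$ are independent of their values at $t'$ unless $|t-t'|\le2/L$ or $|t+t'|\le2/L$. Hence

$$q_j(g,g')=O_*(1),\qquad q_j(g,g')-Eq_j(g,g')=O_*(M^{-1/2}).$$

In particular $\zeta_j=O_*(M^{-1/2})$. By orthonormality, (12) and (13),

$$Eq_j(h,h_l)=S_j^{-1}\int(\phi_j*\varrho)\,\phi_l\,\sigma^2dt=1_{\{j=l\}}+O_*(L^{-1}).$$

Expanding the form and using (5), we obtain

$$q_j(H,H)=q_j(h,h)-2\zeta_j+O_*(\delta)=Eq_j(h,h)+O_*(\delta). \tag{15}$$

The part of the support of $\widehat{vH}$ in $\{\psi>T\}$ has volume $\preceq1/L$. There $F(\psi)\preceq1/c_n$ and $\sigma^2*\varrho\preceq c_n/L$. This part therefore contributes $O_*(L^{-2})$ to $\int F(\psi)|\widehat{vH}|^2$. With (14) and (15) we get

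$$\int F(\psi)|\widehat{vH}|^2dt\le\int\sigma^2\,(F(\psi)*\varrho)\,dt+O_*(\delta), \tag{16}$$

where one remainder serves for all $F$.

Let $\nabla_u^2g(t)=g(t+u)+g(t-u)-2g(t)$. Convexity gives $\nabla^2_u\psi\ge0$. For $\psi(t)\le T$ and $|u|\le1/L$, Taylor's formula gives

$$\nabla_u^2F(\psi)\preceq F(\psi)\,(\nabla_u^2\psi+|u|^2).$$

If $\vartheta\ge0$ is a smooth cutoff equal to 1 on $\{\psi\le T\}$, then $\int\vartheta\,\nabla^2_u\psi=\int\psi\,\nabla_u^2\vartheta\preceq|u|^2$. Since $\varrho$ is even and $\sigma^2F(\psi)\preceq1$, the integral on the right of (16) is at most $1+L^{-2}\ln^Cn$. Thus

$$\Delta:=\sup_F\Big(\int F(\psi)|\widehat{vH}|^2dt-1\Big)_+=O_*(\delta). \tag{17}$$

*Step 3: the densities.* Put $\|g\|_*=\sup_y|g(y)|/\ln(n+|y|)$. By Sobolev's inequality, the maximum of $|h|$ or $|h_j|$ over a unit cube has mean $\preceq\sqrt{\delta/M}$. Gaussian concentration and a union bound over the cubes show that $\|h\|_*$ and $\|h_j\|_*$ are $O_*(\sqrt{\delta/M})$. The same then holds for $\|H\|_*$. Put

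$$\Phi=\Lambda^{-1}\big(\|H\|_*\sqrt{M/\delta}+\Delta/\delta\big),\qquad\chi=\min\{1,(2-\Phi)_+\}.$$

Using the moment of order $\ln^2n$, choose $\Lambda=\ln^Cn$ so that $P(\Phi\ge1)\le e^{-\ln^2n}$.

Let $\omega_0\ge c(1+|x|)^{-s-1}$ be a density with transform supported in the unit ball. It is obtained by convolving any density having such a transform with the $s$-dimensional Cauchy density. Put

$$L_1=L\ln^4n,\qquad\omega(x)=L_1^{-s}\omega_0(x/L_1),\qquad B=\{|y|\le L_1\}.$$

Let $\varepsilon=\delta\ln^{C'}n$ with $C'$ large, let $\lambda=\sqrt{1-\varepsilon}$, and define

$$w=\lambda^2v^2+\varepsilon\omega,\qquad p_h=w+\lambda vH .$$

Suppose $\Phi<2$. On $B$ we have $H^2\le\varepsilon\omega$, by the choice of $C'$. Outside $B$ we have $|vH|\le\varepsilon\omega/2$, by the decay of $v_0$. Hence $p_h\ge w/2$ everywhere.

The transform $\hat w$ is supported in $\{|t|\le2/L\}$, where $\widehat{vH}$ vanishes. So $p_h$ is a density, and

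$$\int F(\psi)|\hat p_h|^2dt\le C/M+(1-\varepsilon)(1+2\Lambda\delta)\le1 .$$

Thus $p_h\in\mathcal C$ whenever $\chi>0$.

*Step 4: the information inequality.* Fix $x$; all bounds will be uniform in $x$. Put $K_x=K(\cdot-x)$. Let $\xi$ be the value at $x$ of the field obtained from $h$ by the multiplier $n(1-k)$. Then

$$E\xi h(y)=K_x(y),\qquad J:=E\xi^2=n\big(K(0)-\|K\|^2\big).$$

So $h=h^\perp+\theta K_x$, where $\theta=\xi/J$ is independent of $h^\perp$. Denote by a dot the derivative in $\theta$ for fixed $h^\perp$. With $\hat K_j=\phi_jk$,

$$\dot H=K_x-g_1-g_2,\qquad g_1=\sum\zeta_jK_j(\cdot-x),\qquad g_2=\sum q_j(h,K_x)\,h_j .$$

Clearly $Eg_1=0$, while $\|g_1\|$ and $\sup|g_1|$ are $O_*(M^{-1/2})$.

Next, $q_j(h,K_x)=(2\pi)^sS_j^{-1}\int hvg$, where $\hat g=\phi_j\widehat{vK_x}$. We have $\|vg\|\preceq\sup v^2\preceq1/M$, and $\sigma^2\le CS_j$ on the support of $\widehat{vg}$. Hence $q_j(h,K_x)=O_*(M^{-1}S_j^{-1/2})$. Both $h_j(y)$ and $\int_BK_xh_j$ are $O_*(S_j^{1/2})$. Therefore $g_2(y)$ and $\int_BK_xg_2$ are $O_*(1/M)$. Since $\operatorname{vol}B\preceq M$, it follows that

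$$|E\dot H(x)-K(0)|\preceq\delta,\qquad E\int_B\dot H^2-\|K\|^2\preceq\delta,\qquad E\dot H(y)^2\preceq1. \tag{18}$$

Under $h\to-h$ the field $H$ changes sign, while $\chi$ and $\dot H$ do not. On $B$, when $\chi>0$,

$$\frac{\lambda^2v^2}2\Big(\frac1{p_h}+\frac1{p_{-h}}\Big)=\frac{\lambda^2v^2w}{w^2-\lambda^2v^2H^2}\le1,$$

because $\lambda^2v^2H^2\le w\varepsilon\omega$. The integral of $v^2/(\varepsilon\omega)$ outside $B$ is smaller than any power of $1/n$. So (18) gives

$$E\chi^2\int\dot p_h^2/p_h\le\|K\|^2+\delta\ln^Cn. \tag{19}$$

The field $H$ is a cubic polynomial in $\theta$, and $F(\psi)\le n^4$ on the support of $\widehat{vH}$. Hence $\Phi$ is locally Lipschitz in $\theta$, with $\dot\Phi=O_*(n^C)$. As $P(\Phi\ge1)\le e^{-\ln^2n}$, we get

$$E(\dot\chi-\chi\xi)^2=J+o(1),\qquad E\chi\dot H(x)=E\dot H(x)+o(1/n). \tag{20}$$

Let $\pi(\theta)$ be the density of $\theta$, and let $\tilde p$ be any estimator. Multiply $\tilde p(x)-p_h(x)$ by $\partial_\theta[\chi\pi\prod_ip_h(X_i)]$. Integrate over $\theta$, by parts, and over the sample, and average over $h^\perp$. The result is $E\chi\dot p_h(x)$. Since $\int\dot p_h=0$, the Cauchy–Schwarz inequality yields

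$$E\,1_{\{\chi>0\}}\big(\tilde p(x)-p_h(x)\big)^2\ge\frac{(E\chi\dot p_h(x))^2}{nE\chi^2\int\dot p_h^2/p_h+E(\dot\chi-\chi\xi)^2}.$$

By (18)–(20), the right side is at least $\lambda^2v(x)^2(K(0)-\delta\ln^Cn)/n$. Integration over $x$ gives (11). Lemma 2 is proved.

**Proof of Theorem 2.** For $\mathcal B$, the transform $k=na^2/(1+na^2)$ satisfies the conditions of Lemma 1. The constraint with $m=n$ gives $\|p-K*p\|^2+\|K\|^2/n\le W_n$. This proves the upper bound for $R_n(\mathcal B)$.

For the lower bound, let $F_m(r)$ be the multiple of $(1+mA^2e^{-2r})^{-2}$ for which $\int F_m(\psi)a^2=1$. It is increasing, so $F_m(0)\le1/\int a^2$. For $|z-r|<1$ the argument of $e^{-2z}$ lies in $(-2,2)$, whence

$$|1+mA^2e^{-2z}|\ge c\,(1+mA^2e^{-2r}).$$

Lemma 2 therefore applies with $b=2$, $T=\ln n$ and $c_n=A^2n^{-2}$. Here $S^0(\psi)=(a^2-c_n)_+$, so its main term differs from $W_n$ by $\preceq n^{-2}$.

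For $\mathcal E$, take $k=(1-e^{\psi-T_n})_+$. The equation for $T_n$ reads $e^{2T_n}\int k(1-k)=nQ$. Thus $T_n=\frac12\ln n+O(\ln\ln n)$, and Lemma 1 applies. On $\mathcal E$,

$$\|p-K*p\|^2+\frac{\|K\|^2}n\le\frac{e^{-2T_n}Q}{(2\pi)^s}+\frac{\|K\|^2}n=V_n .$$

The lower bound is Lemma 2 with $F(r)=e^{2r}/Q$, $b=1$, $T=T_n$ and $c_n=1/n$. Theorem 2 is proved.

## 4. ASYMPTOTIC BEHAVIOUR OF $R_n$ UNDER CONDITION (a)

Under the pointwise condition the leading term is unchanged, but the correction is much larger. This parallels the gain of nonlinear estimators on hyperrectangles in the Gaussian model [11].

**Theorem 3.** *Let $\alpha=1$ and $A>1$. Then, for all large $n$,*

$$c\,\frac{\ln^{s-1}n}n\le W_n-R_n(\mathcal A)\le C\,\frac{\ln^{s-1}n}n .$$

**Proof.** Let $f_n$ be the empirical characteristic function and $k=na^2/(1+na^2)$. On $\mathcal A$, the estimator with transform $kf_n$ has risk at most $W_n$. Project $k(t)f_n(t)$ onto the disc of radius $a(t)$. This lowers the squared error at $t$ by at least $(k|f_n|-a)_+^2$.

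The set $\{1\le na^2\le2\}$ has volume at least $c\ln^{s-1}n$. On it, $\cos(t,X_1)$ has mean $O(n^{-1/2})$ and variance tending to $\frac12$, uniformly over $\mathcal A$. The Berry–Esseen theorem gives $P(\sqrt n\,|f_n(t)|\ge6)\ge c$. On this event $k|f_n|-a\ge n^{-1/2}$. The left inequality follows.

For the right inequality, now put $L=\ln^2n$. Fix a Schwartz density $\phi$ on the line with $\hat\phi$ supported in $[-1,1]$. Let $w_1$ be its convolution with the uniform density on $[-L/2,L/2]$, and put $w(x)=\prod w_1(x_i)$.

Let $\Gamma$ be the set of $t\in(2\pi/L)\mathbb Z^s$ with $|t|_\infty\ge9$ and $na^2(t)\ge1$. To each pair $\pm t\in\Gamma$ assign $\varphi_t=\sqrt2\cos(t,x)$ and $\varphi_{-t}=\sqrt2\sin(t,x)$. Define

$$N_t=\big\lfloor\min\{L,(na^2(t))^{1/(4s+1)}\}\big\rfloor,\qquad\chi_t(x)=\prod_i\big(1-\sin^{2N_t}(\pi x_i/L)\big),$$
$$p_\theta=w\Big(1+\sum_{t\in\Gamma}\theta_t\chi_t\varphi_t\Big),\qquad|\theta_t|\le c_0\sqrt{N_t/n}.$$

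Then $p_\theta=w(1+O(n^{-1/3}))$. The transform of $w\chi_t\varphi_t$ is supported within sup-distance $1+2\pi$ of $\pm t$, so it vanishes on $[-1,1]^s$. Hence $p_\theta$ is a density.

We check (a). The transform $\hat w$ is supported in $[-1,1]^s$. There $|\hat w(u)|\le\min\{1,2/(L|u|_\infty)\}\le a(u)$, because $A>1$.

The transform of $w_1(x)\cos^2(\pi x/L)$ is

$$-\tfrac14\sin(Lu/2)\,\nabla^2_{2\pi/L}\Big[\frac{2\hat\phi(u)}{Lu}\Big]=O\big((1+L|u|)^{-3}\big).$$

So the transform of $w_*=w\prod\cos^2(\pi x_i/L)$ has uniformly bounded absolute sums over the translates of $(2\pi/L)\mathbb Z^s$. Now

$$w\chi_t=w_*\prod_i\sum_{j<N_t}\sin^{2j}(\pi x_i/L).$$

The last factor has frequencies $2\pi m/L$ with $|m|_\infty<N_t$, and coefficients of modulus at most $N_t^s$. Let $u\notin[-1,1]^s$, and let $N$ be the largest $N_t$ among the terms contributing at $u$. Then

$$|\hat p_\theta(u)|\le Cc_0\sqrt{N/n}\;N^{2s}\le Cc_0\,a(u).$$

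Thus $p_\theta\in\mathcal A$ if $c_0$ is small.

Let $U=[-L/2,L/2]^s$ and $b_t=\int_Up_\theta\varphi_t$, and define $\tilde b_t$ likewise from $\tilde p$. Bessel's inequality gives

$$\|\tilde p-p_\theta\|^2\ge L^{-s}\sum(\tilde b_t-b_t)^2 .$$

The periodization of $w$ is uniform, and $w$ has mass $O(1/L)$ outside $U$. Hence

$$\partial b_t/\partial\theta_t=\int_Uw\chi_t\varphi_t^2\ge1-CN_t^{-1/2}.$$

Give the $\theta_t$ independent squared-cosine priors on their intervals. The prior information is $\pi^2n/(c_0^2N_t)$, and the information of the sample about $\theta_t$ is at most $n(1+Cn^{-1/3})$. By the van Trees inequality [10], the Bayes risk for $b_t$ is at least $(\partial b_t/\partial\theta_t)^2$ divided by the sum of these two quantities. Therefore

$$nR_n(\mathcal A)\ge L^{-s}\sum_{t\in\Gamma}(1-CN_t^{-1/2})=\frac{\operatorname{vol}\{na^2\ge1\}}{(2\pi)^s}+O(\ln^{s-1}n).$$

Here we used $N_t^{-1/2}\le C/\ln n+C(na^2(t))^{-1/(8s+2)}$. By (3), the last expression is $nW_n+O(\ln^{s-1}n)$. Theorem 3 is proved.

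## 5. EXAMPLES

In the first three examples $A=1$, and we use (3); recall that $EZ^2=\pi^2/3$.

**Example 1.** For the product of two Cauchy densities, $\psi=|t_1|+|t_2|$. Theorem 2 gives

$$nR_n(\mathcal B)=\frac{\ln^2n}{8\pi^2}+\frac1{24}-n^{-1/3}(\ln n)^{O(1)} .$$

By (4), the constant term of $nI_n^*$ for this density is $\frac1{24}-\frac1{4\pi^2}$. This corrects the value $\frac1{48}$ in Example 1 of [1].

**Example 2.** For the spherical Cauchy density in $R^3$, $\psi=|t|$, and

$$nR_n(\mathcal B)=\frac{\ln^3n}{48\pi^2}+\frac{\ln n}{48}-n^{-2/7}(\ln n)^{O(1)} .$$

**Example 3.** For the bivariate normal density with unit variances and correlation $r$, $|r|<1$, we have $\alpha=2$ and $\varkappa=2\pi/\sqrt{1-r^2}$. Since $E(\ln n+Z)_+=\ln(n+1)$,

$$nR_n(\mathcal B)=\frac{\ln n}{4\pi\sqrt{1-r^2}}-n^{-1/3}(\ln n)^{O(1)} .$$

**Example 4.** Let $s=1$ and $\psi=\rho|t|$, so that $\mathcal E$ is the analytic class of [5]. Then $T_n=\ln(1+\sqrt{\rho Qn})$, and

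$$nR_n(\mathcal E)=\frac{\ln(\rho Qn)-2}{2\pi\rho}-n^{-1/3}(\ln n)^{O(1)} .$$

The result of [5] for this class is $nR_n(\mathcal E)=(1+o(1))\ln n/(2\pi\rho)$.
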